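# Multistage Signal Recovery With Unknown Sparsity: Adaptation Doubles the Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of $s$ signals among $m$ independent data streams is studied under familywise error control. The sampling of each stream may depend on the data from all streams. A multistage procedure is proposed that uses no prior bounds on $s$. Its expected sample size is shown to be asymptotically optimal among all procedures, including fully sequential ones that know $s$. The main result determines how many stages such adaptation requires. For $s=m^c$, for $s=(\log m)^c$ with $c>1$, and for $s=(\log m)^c$ with $c<1$, the minimum numbers are 3, 4 and 5, against 2, 3 and 3 when $s$ is known. Exact values are obtained at every fixed iterated-logarithmic scale. For every sparse sequence $s\to\infty$, the minimum is $2(\log^*m-\log^*s)+O(1)$, twice the number needed when $s$ is known, up to an additive constant. Only positive and finite Kullback–Leibler divergences are assumed.

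**Index terms:** multistage test, signal recovery, adaptation, asymptotic optimality, strong converse.

## I. Introduction

A multistage test collects its observations in a few batches, yet it can be asymptotically as efficient as a fully sequential test [2], [3]. When many streams are tested together, Sequential Thresholding [4] has such a property if the number of signals is known and small.

Xing and Fellouris [1] removed the sparsity condition. They consider $m$ streams with between $l$ and $u$ signals, and bound the probabilities of at least $\kappa$ type-I errors and of at least $\iota$ type-II errors by fixed levels $\alpha$ and $\beta$. Their procedures are *decentralized*: one test is applied to every stream, using only the data of that stream. As $u/\iota$ and $(m-l)/\kappa$ go to infinity, the optimal expected total sample size in this class with $s$ signals is asymptotically

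$$
(m-s)\frac{\log(u/\iota)}{I_0}+s\,\frac{\log((m-l)/\kappa)}{I_1},\tag{1}
$$

where $I_0,I_1$ are the Kullback–Leibler divergences. Their General Multistage Test (GMT) attains (1) uniformly in $s$ [1, Section VI]. This cost is governed by the prior bounds, however loose they are. The centralized formulation is posed in [1] as an open problem.

Our first goal is a multistage procedure that needs no prior bounds and is optimal among all centralized procedures. Its cost is (1) with $l=u=s$, multiplied by $1-\alpha-\beta$.

Our second and principal goal is the least number of stages with which this can be done. Theorem IV.2 gives, for example, the following exact values when $\kappa=\iota=1$.

| Number of signals | $s$ known | $s$ unknown |
|---|---|---|
| $m^c$, $0<c<1$ | 2 | 3 |
| $(\log m)^c$, $c>1$ | 3 | 4 |
| $(\log m)^c$, $0<c<1$ | 3 | 5 |
| $(\log\log m)^c$, $c>1$ | 4 | 6 |
| $(\log\log m)^c$, $0<c<1$ | 4 | 7 |

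The doubling arises because learning the order of $s$ and recovering the signals each take a tower of stages. We prove that the second tower cannot overlap with the first.

Castro [5] gives lower bounds for general adaptive procedures with Gaussian data. For bits observed through symmetric noise, Gu, Li and Xu [6] obtain the sharp query complexity of counting an unknown number of ones with vanishing error. Their leading term corresponds to ours, and their algorithm is sequential. Goyal and Saks [7] show that computing a noisy OR with linearly many queries takes $\Omega(\log^*m)$ rounds. Related trade-offs for selecting a known number of items appear in [8], [9]. The closest result for an unknown number is due to Cohen-Addad, Mallmann-Trenn and Mathieu [9]. In a related query model, they find $s$ items with $O(m\log s)$ queries in $O(\log\log s\cdot\log^*m)$ rounds. We know of no earlier proof that adaptation multiplies the number of stages, or of an exact count.

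Several of our ingredients are borrowed. Tower-like stage sizes, and lower bounds that follow a tower stage by stage, come from [7]–[9]. Random subsampling is used in [5]. Error control through the inverse moment of an estimated count follows [10], [11]. Randomized early termination is used in variable-length coding [12].

Section II formulates the problem, Section III introduces the procedure, and Section IV studies the number of stages. Section V lists open problems. The proofs are in Appendices A–C.

We write $[n]=\{1,\dots,n\}$, $x\ll y$ for $x/y\to0$, and $x\lesssim y$ for $\limsup x/y\le1$. Limits are taken as $m\to\infty$, and "with high probability" means with probability tending to one. For $m\ge3$ we set

$$
\ell_0=m,\qquad \ell_k=\log\ell_{k-1},\qquad K=\log^*m=\max\{k:\ell_k\ge1\}.
$$

Then $\ell_{k-1}\ge e\,\ell_k$ and $1\le\ell_K<e$. The letter $C$ denotes finite constants that depend only on the two densities and on $\alpha,\beta$.

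## II. Centralized signal recovery

### A. Problem formulation

Each of $m$ independent streams consists of iid observations. Their density is $f_1$ if the stream is a *signal* and $f_0$ if it is a *noise*. For a single stream, $\Lambda_n$ is the log-likelihood ratio of $f_1$ to $f_0$ after $n$ observations, and $\mathsf P_i$ is the distribution under $f_i$. We assume only that $I_0=-\mathsf E_0\Lambda_1$ and $I_1=\mathsf E_1\Lambda_1$ lie in $(0,\infty)$.

Let $\gamma=-\log\int\sqrt{f_0f_1}>0$. The inequalities of Markov and Ville give, for $x\ge0$,

$$
\mathsf P_0(\Lambda_n\ge-x),\ \mathsf P_1(\Lambda_n\le x)\le e^{x/2-\gamma n},\tag{2}
$$

$$
\mathsf P_0(\sup_n\Lambda_n\ge x),\ \mathsf P_1(\inf_n\Lambda_n\le-x)\le e^{-x}.\tag{3}
$$

A *procedure* samples in stages. Let $\mathcal G_t$ be generated by an independent randomization and the data of the first $t$ stages. In stage $t+1$, the procedure takes a $\mathcal G_t$-measurable number of new observations from each stream. It stops at an almost surely finite stopping time $R$, its *number of stages*, and declares a $\mathcal G_R$-measurable set $\widehat A$ of signals. Fully sequential procedures are included.

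Let $N_j(t)$ and $\lambda_j(t)$ be the sample size and log-likelihood ratio of stream $j$ after stage $t\wedge R$. Put $N(t)=\sum_jN_j(t)$, $N=N(R)$ and $\lambda_j=\lambda_j(R)$.

We write $\mathbb P_A$ when the set of signals is $A$, and $\mathbb P_s$ when $A$ is uniform among the sets of size $s$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $\kappa,\iota\ge1$ be integers that may depend on $m$. The class $\mathcal D(l,u)$ consists of the procedures with

$$
\mathbb P_A(|\widehat A\setminus A|\ge\kappa)\le\alpha,\qquad
\mathbb P_A(|A\setminus\widehat A|\ge\iota)\le\beta
\qquad\text{whenever } l\le|A|\le u.
$$

The *success event* $\mathcal S$ is the event that neither error occurs. For $\kappa=\iota=1$ it is $\{\widehat A=A\}$.

### B. The optimal sample size

Set $\rho_0=s/\iota$, $\rho_1=(m-s)/\kappa$, $\rho=\rho_0\wedge\rho_1$, $w=s\wedge(m-s)$, and

$$
L=L(s)=(m-s)\frac{\log^+\rho_0}{I_0}+s\,\frac{\log^+\rho_1}{I_1}.
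$$

**Definition II.1.** Consider a family of procedures indexed by $m$, and a sequence $s=s_m$ with $\rho\to\infty$. The family is

- *optimal along $s$* if it belongs to $\mathcal D(s,s)$ and $\mathbb E_sN\lesssim(1-\alpha-\beta)L$;
- *efficient along $s$* if $\mathbb P_s(N>(1+\epsilon)L)\to0$ for every $\epsilon>0$.

It is *adaptively optimal* if it belongs to $\mathcal D(0,m)$ and is optimal along every sequence with $\rho\to\infty$.

The following strong converse justifies the terminology.

**Theorem II.1.** *Let $\rho\to\infty$. For every family of procedures and every $\epsilon>0$,*

$$
\mathbb P_s\big(\mathcal S,\ N\le(1-\epsilon)L\big)\to0.
$$

*Consequently, every family in $\mathcal D(s,s)$ satisfies $(1-\alpha-\beta)L\lesssim\mathbb E_sN$. Moreover, a family that is optimal along $s$ is efficient along $s$.*

*Proof:* See Appendix A.

## III. The adaptive multistage procedure

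### A. Estimating the number of signals

For $i\in[K]$, *screen $i$* takes $n_i=\lceil2\ell_i/\gamma\rceil$ fresh observations from a stream. The stream passes if their log-likelihood ratio is positive. By (2), the probability that a noise passes, or that a signal fails, is at most $e^{-2\ell_i}=\ell_{i-1}^{-2}$.

A *signal counter* runs $K$ tracks in parallel on separate observations. Track $k$ selects each stream independently with probability

$$
\pi_k=\frac{2^{-k}+2^{k-K}}{2\ell_k}.
$$

In stages $1,\dots,k$ it applies screens $k,k-1,\dots,1$ to the selected streams, and drops a stream when it fails. Let $Y_k$ be the number of streams that pass all $k$ screens.

The counter stops after stage $\sigma$, the first $k$ with $Y_k\ge1$, or after $\sigma=K$ if there is none. It reports

$$
\widehat S=2(1+Y_\sigma)/\pi_\sigma.
$$

A *noise counter* is obtained by exchanging $f_0$ and $f_1$.

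**Proposition III.1.** *For every $A$ of size $s$, the signal counter has the following properties.*

1. *$\mathbb E_A[s/\widehat S]\le1$.*
2. *$\mathbb E_A\sqrt{\widehat S/(s+1)}\le C$, and always $\widehat S\le Cm\log m$.*
3. *Its expected total sample size is at most $Cm$.*
4. *$\mathbb P_A(\sigma>k)\le e^{-s\pi_k/2}$ for $k\in[K]$.*

*Proof:* See Appendix B.

### B. Description

Fix a nondecreasing function $\varphi$ on $[1,\infty)$ with $\sqrt x\le\varphi(x)\le x$ and $\varphi(x)/x\to0$. The default is $\varphi(x)=\sqrt x$. The procedure $\chi^*$ is as follows.

**Phase I.** Run two signal counters and two noise counters, independently and in parallel. Call their reports $\widehat S,\widehat S'$ and $\widehat M,\widehat M'$. Set

$$
\frac1h=\log\Big(e+\frac{\widehat S'}{\iota}\wedge\frac{\widehat M'}{\kappa}\Big),\qquad
a=\log\Big(e+\frac{2\widehat M}{\kappa\alpha h}\Big),\qquad
b=\log\Big(e+\frac{2\widehat S}{\iota\beta h}\Big).
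$$

**Randomization.** With probability $\alpha(1-h)$, stop and declare $\widehat A=[m]$. With probability $\beta(1-h)$, stop and declare $\widehat A=\emptyset$. Otherwise continue.

**Phase II.** Apply the following test to fresh data from each stream. We describe it for $b\le a$; if $b>a$, the roles of signals and noises are exchanged. Let

$$
\nu_0=\min\{n:\mathsf P_0(\Lambda_n>-b)\le e^{-\varphi(b)}\},\qquad
\nu_1=\min\{n:\mathsf P_1(\Lambda_n<a)\le e^{-\varphi(a)}\},
$$

$$
\bar n=\lceil a/\gamma\rceil,\qquad x_1=e^{\varphi(b)/2},\qquad x_{i+1}=e^{x_i}.
$$

The inspection times are $\bar n$ and those of $\nu_0,\nu_1,\lceil x_1^2\rceil,\lceil x_2^2\rceil,\dots$ that are smaller than $\bar n$. The time $\nu_1$ is omitted if $a\widehat S\le m$.

At an inspection time $n<\bar n$, stop and declare a noise if $\Lambda_n\le-b$, or a signal if $\Lambda_n\ge a$. At time $\bar n$, declare a signal if and only if $\Lambda_{\bar n}>0$. Each inspection time takes one stage.

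When $s$ is known, we skip Phase I and set $\widehat S=\widehat S'=s$ and $\widehat M=\widehat M'=m-s$. This version is denoted by $\chi^\circ$.

### C. Error control and asymptotic optimality

**Theorem III.1.** *The procedure $\chi^*$ belongs to $\mathcal D(0,m)$ for every $m\ge3$ and is adaptively optimal. For every $\epsilon>0$ there is $C_\epsilon$, independent of $m,\kappa,\iota$ and $A$, such that*

$$
\mathbb E_AN\le(1+\epsilon)L(|A|)+C_\epsilon m.\tag{4}
$$

*The procedure $\chi^\circ$ is optimal along $s$ whenever $\rho\to\infty$.*

*Proof:* See Appendix B.

**Remark.** By (4), $\chi^*$ is asymptotically no worse than (1), uniformly in $s\in\{l,\dots,u\}$, although it does not use $l$ or $u$. Suppose that $l=0$, $u=m$, $\kappa=\iota=1$, and $s\to\infty$ with $s\ll m$. Then the ratio of its expected sample size to that of the GMT is asymptotically $(1-\alpha-\beta)\log s/\log m$.

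The randomization is responsible only for the factor $1-\alpha-\beta$. Without it, the same proof gives $\mathbb E_sN\sim L$, with error probabilities that tend to zero.

## IV. The number of stages

### A. An upper bound

**Proposition IV.1.** *For large $m$, $\chi^*$ never uses more than $2K+3$ stages.*

*Let further $\kappa=\iota=1$ and $w\to\infty$. Let $p\in[K]$ and $q\in[K+1]$, possibly depending on $m$, satisfy*

$$
w\pi_p\to\infty,\qquad \exp\{\varphi(\tfrac12\log w)/2\}\ge\ell_q .
$$

*Then, with high probability, Phase I takes at most $p$ stages and Phase II at most $q+2$. If $s\ll m/\log m$, Phase II takes at most $q+1$. The bounds for Phase II also hold for $\chi^\circ$.*

*Proof:* See Appendix C.

In particular, four stages suffice whenever $w\ge m^c$ for some $c>0$. In the rest of this section $\kappa=\iota=1$. We state the results for few signals; those for few noises follow by symmetry.

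### B. A lower bound

**Theorem IV.1.** *Let $s\to\infty$ with $s\ll m$, and let $p,q\in[K]$ possibly depend on $m$. Suppose that $\log s=O(\ell_q)$.*

*(i) Every family that is efficient along $s$ satisfies*

$$
\mathbb P_s(\widehat A=A,\ R\le q)\to0.
$$

*(ii) Let $s'\to\infty$ with $s'\le s^{1-2\eta}$ for a fixed $\eta\in(0,1/2)$. Suppose that $p=1$ or $s\log s'\ll\ell_{p-1}$. Every family that is efficient along both $s$ and $s'$ satisfies*

$$
\mathbb P_s(\widehat A=A,\ R\le p+q)\to0.
$$

*Proof:* See Appendix C.

**Remark.** Part (ii) applies even if the number of signals is known to take one of only two values, such as $s$ and $\lfloor s^{0.99}\rfloor$. It assumes only efficiency, so the additional stages are not caused by the factor $1-\alpha-\beta$.

### C. The exact number of stages

For a sequence $s$, let $R^\circ(s)$ be the least integer $r$ such that some family that is optimal along $s$ has $\mathbb P_s(R\le r)\to1$. Define $R^*(s)$ in the same way for adaptively optimal families. The following is our main result.

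**Theorem IV.2.** *Fix $p\ge1$, and suppose that $\ell_p\ll s\ll\ell_{p-1}$ and $s\ll m/\log m$.*

*(i) If $\log s\gg\ell_{p+1}$, then*

$$
R^\circ(s)=p+1,\qquad R^*(s)=2p+1.
$$

*(ii) If $\log s=O(\ell_{p+1})$, then*

$$
R^\circ(s)=p+2,\qquad R^*(s)=2p+2.
$$

*These values are attained by $\chi^\circ$ and $\chi^*$ for a suitable $\varphi$. For a family in the respective class, the probability of exact recovery within fewer stages tends to zero.*

*Proof:* See Appendix C.

The default $\varphi$ suffices in case (ii), and in case (i) when $\log s\ge8\ell_{p+1}^2$. This covers the whole table in Section I. The next result allows $s$ to grow arbitrarily slowly.

**Corollary IV.1.** *Let $s\to\infty$ with $s\ll m$, and let $k$ be the least positive integer with $\ell_k\le s$, so that $k-(\log^*m-\log^*s)\in\{0,1\}$.*

*(i) With the default $\varphi$ and with high probability, $\chi^*$ uses at most $2k+4$ stages and $\chi^\circ$ at most $k+3$.*

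*(ii) Every adaptively optimal family has $\mathbb P_s(\widehat A=A,\ R<2k)\to0$. Every family that is optimal along $s$ has $\mathbb P_s(\widehat A=A,\ R<k+1)\to0$.*

*Proof:* See Appendix C.

## V. Conclusions and open problems

In the centralized problem, not knowing the number of signals has no first-order cost in observations. Its cost is in stages, whose number doubles up to an additive constant.

We have not determined the exact count in the transitional case $s=\Theta(\ell_p)$, or when both $s$ and $m-s$ are at least of order $m/\log m$. For generalized error control we have found the optimal sample size, but only an upper bound on the number of stages. Composite hypotheses and dependent streams are not treated.

## Appendix

### A. Proofs for the optimal sample size

**Lemma A.1.** *Let $0<s<m$, $\omega=s/(m-s)$ and $z\in(0,1]$. For every procedure, with $0^0=1$,*

$$
\mathbb E_s\Big[(1-z)^{|A\setminus\widehat A|}\prod_{j\notin A\cup\widehat A}(1+z\omega e^{\lambda_j})\Big]\le\sqrt{8w}.
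$$

*Proof:* First let each stream be a signal independently with probability $s/m$. The likelihood ratio of $\mathbb P_A$ to $\mathbb P_\emptyset$ on $\mathcal G_R$ is $\exp\sum_{j\in A}\lambda_j$. Hence, given $\mathcal G_R$, the labels are independent, and stream $j$ has odds $o_j=\omega e^{\lambda_j}$ of being a signal.

The variable in brackets is a product over $j\notin\widehat A$ of conditionally independent factors. Each has conditional mean

$$
\frac{(1+zo_j)+(1-z)o_j}{1+o_j}=1.
$$

Its expectation under this prior is therefore 1.

Conditioning on $|A|=s$ gives $\mathbb P_s$. By the binomial bound in [13, Lemma 17.5.1], this event has probability at least $(8s(m-s)/m)^{-1/2}\ge(8w)^{-1/2}$. ∎

*Proof of Theorem II.1:* Fix $\delta\in(0,1/3)$. Let $U$ count the streams $j\notin A\cup\widehat A$ with $\lambda_j\ge-(1-\delta)\log\rho_0$. Each of them has

$$
\omega e^{\lambda_j}\ge\xi:=\iota\rho_0^\delta/(m-s).
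$$

Take $z=\min\{1/2,1/\xi\}$. On $\mathcal S\cap\{U\ge\delta(m-s)\}$, the logarithm of the variable in Lemma A.1 is at least

$$
-2z\iota+\delta(m-s)z\xi/2\ \ge\ \delta z\iota\rho_0^\delta/4\ \ge\ \delta w^\delta/8 .
$$

The first inequality holds once $\delta\rho_0^\delta\ge8$. The second uses $z\iota\rho_0^\delta=\min\{\iota\rho_0^\delta/2,\,m-s\}$ and $\iota\rho_0^\delta\ge s^\delta$. Since $w\ge\rho\to\infty$, the event has probability at most $\sqrt{8w}\,e^{-\delta w^\delta/8}\to0$.

Thus, on $\mathcal S$ and outside an event of vanishing probability, at least $(1-\delta)(m-s)-\kappa$ noises end with $\lambda_j<-(1-\delta)\log\rho_0$.

Let $n=(1-2\delta)\log\rho_0/I_0$. The strong law of large numbers gives

$$
\mathsf P_0\Big(\min_{i\le n}\Lambda_i<-(1-\delta)\log\rho_0\Big)\to0.
$$

By Markov's inequality, only a vanishing fraction of the noises have such a path. Also $\kappa\ll m-s$. On $\mathcal S$, and again outside an event of vanishing probability, at least $(1-3\delta)(m-s)$ noises therefore receive more than $n$ observations. The symmetric argument applies to the signals. As $\delta$ is arbitrary, the first claim follows.

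In $\mathcal D(s,s)$ we have $\mathbb P_s(\mathcal S)\ge1-\alpha-\beta$. For all $\delta\in(0,1)$ and $\epsilon>0$, the first claim then gives

$$
\mathbb E_sN/L\ge(1-\delta)(1-\alpha-\beta-o(1))+\epsilon\,\mathbb P_s(N>(1+\epsilon)L).
$$

Letting $m\to\infty$ and then $\delta\to0$ proves the other two claims. ∎

### B. Proofs for the adaptive multistage procedure

The definition of $\pi_k$ and the bound $\ell_k\ge e^{K-k}$ give

$$
\sum_k\pi_k\ell_k\le\frac32,\qquad
\pi_{k+1}\ge\frac e2\,\pi_k,\qquad
\pi_K\ge\frac1{2e},\qquad
\pi_k\ge\frac{2^{-k-1}}{\ell_k}\vee\frac1{2\ell_k^2}.\tag{5}
$$

*Proof of Proposition III.1:* Define all the $Y_k$ as if every track were completed. They are independent, and each is a sum of independent Bernoulli variables.

A selected signal fails some screen with probability at most $\sum_{i\le K}e^{-2\ell_i}<1/2$. A selected noise passes screen 1 with probability at most $m^{-2}$. Hence $\mu_k=\mathbb E_AY_k$ satisfies

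$$
s\pi_k/2\le\mu_k\le(s+1)\pi_k.
$$

Property 4 follows from $\mathbb P_A(Y_k=0)\le e^{-\mu_k}$.

For $k<K$, the law of $Y_k$ given $\sigma=k$ is its law given $Y_k\ge1$. For $k=K$ it is the unconditional law. Now

$$
\mathbb E_A\frac1{1+Y_k}=\int_0^1\mathbb E_A\,x^{Y_k}\,dx\le\frac{1-e^{-\mu_k}}{\mu_k}\le\frac{\mathbb P_A(Y_k\ge1)}{\mu_k}.
$$

In both cases, then, $\mathbb E_A[(1+Y_k)^{-1}\mid\sigma=k]\le1/\mu_k$. This proves property 1.

Conditioning on the first success shows that $\mathbb E_A[Y_k\mid Y_k\ge1]\le1+\mu_k$. Hence $\mathbb E_A[\widehat S\mid\sigma]\le4/\pi_\sigma+2(s+1)$. Moreover, $\mathbb P_A(\sigma=k)\le(s+1)\pi_k$ for $k<K$. By the geometric growth in (5),

$$
\mathbb E_A\pi_\sigma^{-1/2}\le\sqrt{2e}+\sqrt{s+1}+(s+1)\sum_{k:\ \pi_k<1/(s+1)}\sqrt{\pi_k}\le C\sqrt{s+1}.
$$

Jensen's inequality gives the first part of property 2. The second part follows from $\pi_\sigma\ge\pi_1\ge1/(4\ell_1)$.

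For property 3, we bound three expected costs.

- The first stage costs $m\sum_k\pi_kn_k\le Cm$.
- After that stage, a noise receives screen $i$ only if it passed screen $i+1$. The noises therefore cost at most $m\sum_k\pi_k\sum_in_i\ell_i^{-2}\le Cm$.
- After that stage, signals are sampled only if $Y_1=0$, an event independent of the other tracks. They cost at most $e^{-s\pi_1/2}s\sum_k\pi_k\sum_in_i\le C\ell_1^2\le Cm$. ∎

*Proof of Theorem III.1:* Fix $A$ with $|A|=s$.

**Error control.** Condition on Phase I. By (2) and (3), the test of Phase II has error probabilities at most $2e^{-a}$ and $2e^{-b}$.

Since $h$ is independent of $\widehat S$, the expected number of signals missed in Phase II is at most

$$
\mathbb E_A[2se^{-b}]\le\iota\beta\,\mathbb E_A[hs/\widehat S]\le\iota\beta\,\mathbb E_Ah .
$$

By Markov's inequality, the probability of at least $\iota$ misses is at most $\beta\,\mathbb E_A(1-h)+\beta\,\mathbb E_Ah=\beta$. The type-I constraint is symmetric.

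**Cost of one test.** Take $b\le a$, and let $T$ be the sample size of the test. The function $\theta\mapsto\log\mathsf E_0e^{\theta\Lambda_1}$ is finite on $[0,1]$ and has right derivative $-I_0$ at zero. By Chernoff's bound, for each $\epsilon>0$ there is $\psi>0$ with

$$
\mathsf P_0\big(\Lambda_n>-nI_0/(1+\epsilon)\big)\le e^{-\psi n}\quad\text{for all }n.
$$

Using $\varphi(b)\ll b$ for large $b$, and (2) for bounded $b$, we obtain $\nu_0\le(1+\epsilon)b/I_0+C_\epsilon$. Similarly, $\nu_1\le(1+\epsilon)a/I_1+C_\epsilon$.

If $\Lambda_n\le-b$ at one of the times $n=\nu_0,\lceil x_1^2\rceil,\lceil x_2^2\rceil,\dots$, then $T\le n$. Therefore, by (2),

$$
\mathsf E_0T\le\nu_0+\lceil x_1^2\rceil e^{-\varphi(b)}+\sum_{i\ge1}2e^{2x_i}e^{b/2-\gamma x_i^2}\le\nu_0+C.
$$

The last step uses $x_i\ge i$ and $x_i\ge e^{\sqrt b/2}\ge b/8$.

If $\nu_1$ is retained, then $\mathsf E_1T\le\nu_1+\bar ne^{-\sqrt a}\le\nu_1+C$. If it is omitted, then $T\le\bar n\le Cm/\widehat S$.

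For either order of $a$ and $b$, the conditional expected cost of Phase II is thus at most

$$
(1+\epsilon)\Big[\frac{(m-s)b}{I_0}+\frac{sa}{I_1}\Big]+C_\epsilon m+Cm\Big[\frac s{\widehat S}+\frac{m-s}{\widehat M}\Big].
$$

**Total cost.** We have

$$
b\le\log^+\rho_0+\log^+\frac{\widehat S}{s+1}+\log\frac1h+C,
$$

and a symmetric bound for $a$. By Proposition III.1, the second term has bounded mean and $\mathbb E_A[1/h]\le\log^+\rho+C$. Also $\log(1/h)\le\epsilon/h+C_\epsilon$ and $m\log^+\rho\le CL$.

Phase I costs at most $Cm$. Phase II is reached with conditional probability $1-(\alpha+\beta)(1-h)$. Hence, for $\epsilon\le1$,

$$
\mathbb E_AN\le\big[1-(\alpha+\beta)(1-\mathbb E_Ah)+C\epsilon\big]L+C_\epsilon m,
$$

which proves (4).

Finally, let $\rho\to\infty$. Then $L\gg m$. Property 1 and Markov's inequality give $\mathbb E_Ah\le2\rho^{-1/2}+2/\log\rho\to0$. Thus $\chi^*$ is adaptively optimal. The same proof applies to $\chi^\circ$ when $|A|=s$. ∎

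### C. Proofs for the number of stages

*Proof of Proposition IV.1:* By property 2 of Proposition III.1, we always have $a\vee b\le C\log m$. Hence $\bar n\le\ell_1^2$ for large $m$.

If $x_1\ge\ell_q$, then $x_q\ge\ell_1$. In that case there are at most $q+2$ inspection times, and at most $q+1$ if one of $\nu_0,\nu_1$ is omitted. The choice $q=K+1$ is always valid, and Phase I takes at most $K$ stages. This gives the bound $2K+3$.

For the second claim, property 4 bounds the length of Phase I. By property 1, with high probability $a\wedge b\ge\log(\widehat S\wedge\widehat M)\ge\frac12\log w$, so that $x_1\ge\ell_q$.

If $s\ll m/\log m$, properties 1 and 2 show that $\widehat S\log m/m\to0$ and $\widehat S/\widehat M\to0$ in probability. With high probability, then, $b\le a$ and $\nu_1$ is omitted. ∎

The lower bound rests on two lemmas. The first shows that a few stages cannot remove much likelihood from a large set of noises.

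**Lemma C.1.** *Fix $A$, $t\ge0$, $r\in[K]$, and a procedure with $N\le Bm$. Let $J\subseteq A^c$ be $\mathcal G_t$-measurable, and set $\Delta_j=\lambda_j(t+r)-\lambda_j(t)$. With $\mathbb P_A$-probability at least $1-Km^{-1/4}$,*

$$
W:=\sum_{j\in J}e^{\Delta_j}\,1\{e^{\Delta_j}\le m^{1/8}\}\ \ge\ |J|-\frac{CBm}{\ell_r}-m^{3/4}.
$$

*Proof:* Let $v_0=0$ and $v_i=\ell_{r+1-i}/8$ for $i\in[r]$. Put $\Delta_j(i)=\lambda_j(t+i)-\lambda_j(t)$ and

$$
V_j(i)=e^{\Delta_j(i)}\,1\{\Delta_j(i')\le v_{i'}\text{ for all }i'\le i\}.
$$

Then $V_j(0)=1$, $0\le V_j(i)\le e^{v_i}\le m^{1/8}$, and $W\ge\sum_{j\in J}V_j(r)$.

Suppose that stream $j\in J$ receives $n$ observations in stage $t+i$. A change of measure, followed by Markov's inequality, gives

$$
\begin{aligned}
\mathbb E_A[V_j(i)\mid\mathcal G_{t+i-1}]
&\ge V_j(i-1)\,\mathsf P_1(\Lambda_n\le v_i-v_{i-1})\\
&\ge V_j(i-1)-\frac{e^{v_{i-1}}\,n\,\mathsf E_1\Lambda_1^+}{v_i-v_{i-1}}.
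\end{aligned}
$$

The total downward drift of $\sum_{j\in J}V_j(i)$ is therefore at most

$$
CBm\sum_{i=1}^r\frac{e^{v_{i-1}}}{v_i-v_{i-1}}.
$$

The first summand equals $8/\ell_r$. For $i\ge2$, with $x=\ell_{r+1-i}$, the summand is

$$
\frac{8x^{1/8}}{x-\log x}\le16x^{-7/8}.
$$

These later summands add up to at most $C\ell_{r-1}^{-7/8}\le C/\ell_r$.

Within each stage, the $V_j(i)$ are conditionally independent. The martingale part of the sum thus has variance at most $rm^{5/4}$. By Chebyshev's inequality, it falls below $-m^{3/4}$ with probability at most $rm^{-1/4}$. ∎

The second lemma shows that a few stages cannot reveal the presence of very sparse signals.

**Lemma C.2.** *Let $r\in[K]$, $B\ge1$ and $s\ge1$ depend on $m$, with $sB\ll\ell_r$. For procedures with $N\le Bm$, the total variation distance between $\mathbb P_s$ and $\mathbb P_\emptyset$ on $\mathcal G_r$ tends to zero.*

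*Proof:* Apply Lemma C.1 with $A=\emptyset$, $t=0$ and $J=[m]$.

The likelihood ratio $Z$ of $\mathbb P_s$ to $\mathbb P_\emptyset$ is the average of $\prod_{i=1}^se^{\Delta_{j_i}}$ over ordered tuples of distinct streams. There are at most $m^s$ such tuples. Keep only the streams with $e^{\Delta_j}\le m^{1/8}$, and sum over one index at a time. With high $\mathbb P_\emptyset$-probability, this gives

$$
Z\ge\Big(\frac{W-sm^{1/8}}m\Big)_+^s\ge1-s\Big(\frac{CB}{\ell_r}+m^{-1/4}+sm^{-7/8}\Big).
$$

The right side tends to one, because $sB\ll\ell_r\le\log m$. The total variation distance is $\mathbb E_\emptyset(1-Z)^+$, which therefore tends to zero. ∎

*Proof of Theorem IV.1:* Put $y=\log s/I_0$. Since $s\to\infty$ and $s\ll m$, we have $s\log m\ll m\log s$, and so $L\sim my$. To *truncate* a procedure at $Bm$ means to stop it just before the first stage that would bring its total sample size above $Bm$.

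**Step 1: the initial stages cannot use the full budget.** In case (i) set $t=0$ and $\eta=1/2$. In case (ii) set $t=p$. We claim that

$$
\mathbb P_s\big(N(t)>(1-\eta)my\big)\to0.\tag{6}
$$

This is trivial in case (i). In case (ii), let $B=(1+\eta)\log s'/I_0\le(1-\eta)y$. Efficiency along $s'$ gives $\mathbb P_{s'}(N(p)>Bm)\to0$.

The size of stage $p$ is chosen after stage $p-1$. Hence the event $\{N(p)>Bm\}$ is determined by the randomization and the first $p-1$ stages of the procedure truncated at $Bm$.

If $p=1$, its probability does not depend on the signals. If $p>1$, apply Lemma C.2 with $r=p-1$ to both $s$ and $s'$. The probabilities of the event under $\mathbb P_s$ and $\mathbb P_{s'}$ then differ by $o(1)$. This proves (6).

It remains to show that $\mathbb P_s(\widehat A=A,\ R\le t+q)\to0$. By efficiency, we may truncate the procedure at $2my$. Fix $M$ with $\log s\le M\ell_q$, that is, $\ell_{q-1}\ge s^{1/M}$.

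**Step 2: a tilted distribution.** Let $g(\theta)=\log\mathsf E_0e^{\theta\Lambda_1}$. For $\theta\in(0,1)$, let $\mathsf Q$ be the law of a stream with density $f_0^{1-\theta}f_1^\theta e^{-g(\theta)}$.

Under $\mathsf Q$, the mean of $\Lambda_1$ is $-(I_0-d)$, where $d=g'(\theta)+I_0$. By strict convexity, $d>0$, and $d\to0$ as $\theta\downarrow0$. Since $g(\theta)\ge-\theta I_0$, the divergence of $\mathsf Q$ from $\mathsf P_0$ per observation is $\theta g'(\theta)-g(\theta)\le\theta d$.

Fix $\theta$ so small that $d\le I_0/2$, $\theta\le\eta/32$ and $2\theta<1/M$. Put

$$
\epsilon=\frac{\eta d}{8I_0},\qquad c=\frac{4\theta d}{I_0}.
$$

Then $c\le\epsilon\le1/16$ and $c<1/M$. By the strong law, the event

$$
E=\{\Lambda_i\ge-(I_0-d)i-\epsilon\log s\ \text{ for all } i\le2y\}
$$

has $\mathsf Q(E)\ge1/2$ for large $m$. The data-processing inequality gives $\mathsf Q(E)\log(1/\mathsf P_0(E))\le2y\theta d+\log2$. Hence

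$$
\mathsf P_0(E)\ge s^{-c}/4.\tag{7}
$$

**Step 3: many noises are unresolved after stage $t+1$.** Define the $\mathcal G_t$-measurable variables

$$
u_j=I_0N_j(t)+(I_0-d)\big(N_j(t+1)-N_j(t)\big).
$$

By (6) and efficiency, with high probability,

$$
\sum_ju_j=d\,N(t)+(I_0-d)N(t+1)\le\big[d(1-\eta)+(I_0-d)(1+\epsilon)\big]my\le(1-7\epsilon)\,m\log s.
$$

At least $2\epsilon m$ streams then have $u_j\le(1-5\epsilon)\log s$. Each of them has $N_j(t+1)\le2y$.

By the strong law and Markov's inequality, with high probability all but $o(m)$ noises satisfy $\Lambda_i\ge-I_0i-\epsilon\log s$ for every $i\le2y$. Since $s\ll m$, with high probability at least $\epsilon m$ noises satisfy both

$$
u_j\le(1-5\epsilon)\log s\qquad\text{and}\qquad\lambda_j(t)\ge-I_0N_j(t)-\epsilon\log s .
$$

Given $A$ and $\mathcal G_t$, the future observations of these noises belong to $E$ independently, each with the probability in (7). When this happens,

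$$
\lambda_j(t+1)\ge-u_j-2\epsilon\log s\ge-(1-3\epsilon)\log s.
$$

Because $ms^{-c}\to\infty$, the set

$$
J=\{j\notin A:\lambda_j(t+1)\ge-(1-3\epsilon)\log s\}
$$

has $|J|\ge\epsilon ms^{-c}/8$ with high probability.

**Step 4: another $q-1$ stages do not resolve them.** If $q>1$, apply Lemma C.1 from stage $t+1$, with $r=q-1$ and $B=2y$. Both $my/\ell_{q-1}$ and $m^{3/4}$ are $o(ms^{-c})$, since $c<1/M$ and $c\le1/16$. Thus, with high probability,

$$
W\ge\epsilon ms^{-c}/16 .
$$

If $q=1$, the same bound holds with $\Delta_j=0$ and $W=|J|$.

On $\{R\le t+q\}$, every $j\in J$ has $\omega e^{\lambda_j}\ge s^{3\epsilon}e^{\Delta_j}/m$. The right side is at most 1 for the streams that contribute to $W$. Using $\log(1+x)\ge x/2$ on $[0,1]$, we obtain

$$
\sum_{j\notin A}\log(1+\omega e^{\lambda_j})\ge\frac{s^{3\epsilon}W}{2m}\ge\frac{\epsilon s^{2\epsilon}}{32}.
$$

By Lemma A.1 with $z=1$, this inequality and $\widehat A=A$ occur together with probability at most $\sqrt{8s}\,\exp(-\epsilon s^{2\epsilon}/32)\to0$. ∎

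*Proof of Theorem IV.2:* Put $q=p$ in case (i) and $q=p+1$ in case (ii). In both cases,

$$
\ell_{q+1}\ll\log s=O(\ell_q).
$$

We must show that $R^\circ(s)=q+1$ and $R^*(s)=p+q+1$.

For the lower bounds, choose $s'\to\infty$ so slowly that $s'\le\sqrt s$ and $s\log s'\ll\ell_{p-1}$. By Theorem II.1, a family that is optimal along $s$ is efficient along $s$, and an adaptively optimal family is efficient along both $s$ and $s'$. Theorem IV.1 now applies. The bounds follow because $\mathbb P_s(\widehat A=A)\ge1-\alpha-\beta>0$.

For the upper bounds, (5) and $s\gg\ell_p$ give $s\pi_p\to\infty$. Define

$$
\varphi(x)=\sqrt x\vee\Big(x\wedge\max\{2\ell_{q+1}(m):\ \log s_m\le2x\}\Big).
$$

The maximum runs over sufficiently large $m$ and is zero for an empty set. This function is nondecreasing. It is $o(x)$ because $\ell_{q+1}\ll\log s$. For large $m$ it satisfies $\varphi(\frac12\log s)\ge2\ell_{q+1}$.

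By Proposition IV.1, with high probability $\chi^*$ uses at most $p+q+1$ stages and $\chi^\circ$ at most $q+1$. Theorem III.1 gives their optimality. ∎

*Proof of Corollary IV.1:* For (i), use Proposition IV.1 with $p=(k+1)\wedge K$ and $q=k+1$. Since $\ell_{k+1}\le\log s$, (5) gives $s\pi_p\to\infty$. For large $m$ we also have $\exp\{\frac12\sqrt{\frac12\log s}\}\ge\log s\ge\ell_q$.

For (ii), use Theorems II.1 and IV.1 with $q=k$, $p=(k-1)\vee1$ and $s'=\lfloor\sqrt s\rfloor$. The condition on $q$ holds because $s\le\ell_{k-1}$. If $p>1$, then $\ell_{p-1}=\ell_{k-2}\ge e^s\gg s\log s'$. ∎
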